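# Sequential Duality in Convex Problems of Bolza: The Sharp Bound $n+1$ in the Quadratic Case

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the problem of minimizing

$$l(x(0),x(T))+\int_0^T L(t,x(t),\dot x(t))\,dt \tag{1.1}$$

over the absolutely continuous arcs $x:[0,T]\to R^n$, where $l$ and $L(t,\cdot,\cdot)$ are convex and may take the value $+\infty$. For $a\in R^n$ and a bounded measurable function $y$, put

$$\varphi(a,y)=\inf_x\Big\{l(x(0)+a,x(T))+\int_0^T L(t,x+y,\dot x)\,dt\Big\}. \tag{1.2}$$

Rockafellar [9] introduced a dual problem, also over absolutely continuous arcs. Let $\Delta$ be the negative of its infimum. He proved that, under assumptions (A)–(D) below and provided one of the two problems has a feasible arc,

$$\Delta=\liminf_{(a,y)\to(0,0)}\varphi(a,y), \tag{1.3}$$

where the limit is along weak\* convergent *nets* [9, Theorem 4]. His Example 8 shows that norm convergence will not serve. In that example, however, a weak\* convergent *sequence* already yields $\Delta$.

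We determine how far nets can be replaced by sequences. Let $\varphi_1$ be obtained from $\varphi$ by taking lower limits along weak\* convergent sequences, let $\varphi_2$ be obtained in the same way from $\varphi_1$, and so on through the ordinals. Under the hypotheses of (1.3), the results are as follows.

(i) If $l$ and $L(t,\cdot,\cdot)$ are convex quadratic functions, possibly restricted to affine sets, then $\varphi_{n+1}(0)=\Delta$. No further regularity or integrability of the coefficients is needed (Theorem 2).

(ii) For no $n$ can $n+1$ be lowered. When $n\ge2$, one can have $\Delta<\varphi_n(0)<+\infty$ with fixed endpoints and with $L(t,\cdot,\cdot)$ a finite, positive definite quadratic form. For $n=1$ our example has $\varphi_1(0)=+\infty$. The coefficients in these examples are not summable in $t$ (Theorem 3).

(iii) Without the quadratic hypothesis, no countable ordinal works for all problems. This is so already for $n=1$ with $L$ a maximum of three affine functions, and for $n=3$ with $L$ independent of $t$ (Theorem 4).

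The principal result is the pair (i), (ii). Positive definite quadratic Lagrangians belong to the classical duality theory of Friedrichs [3]. Even for them, nets cannot be dispensed with, and the largest number of sequential limits needed is fixed by the dimension of the state.

Iterated weak\* sequential closures go back to Mazurkiewicz [4] and Banach [1]. For a convex set in the dual of a separable space, they reach the weak\* closure at some countable ordinal (see [7]). Applied to the epigraph of $\varphi$, this shows that each individual problem has a countable $\alpha$ with $\varphi_\alpha(0)=\Delta$. Subspaces of arbitrarily large countable order were constructed by McGehee [5], Sarason and Ostrovskii; see the survey [6]. Convex sets were treated by Silber [13] and Ostrovskii [7]. Our examples use the device common to such constructions, in which a small entry at one level produces a large entry at the next.

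Those constructions are not confined to a fixed number of state variables, and the linearity of a set does not by itself bound its order. The bound in (i) comes from a new fact, Theorem 1: a subspace defined by a linear differential system in $N$ unknown functions, with arbitrary measurable coefficients, has order at most $N+1$. We know of no earlier bound of this kind.

Other work on (1.3) has taken a different direction. It either gives sufficient conditions for the absence of a gap [10], or enlarges the class of arcs to functions of bounded variation [11, 8]. Here we keep the original dual problem and impose no constraint qualification.

The sections are:

1. Introduction
2. Basic assumptions and sequential closures
3. Generalized arcs
4. The order of a linear system
5. Duality of infima in the quadratic case
6. Examples of maximal order
7. Examples of transfinite order

## 2. Basic Assumptions and Sequential Closures

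As in [9], $A_n^1$ is the Banach space of absolutely continuous arcs in $R^n$. Its dual is $B_n^\infty=R^n\oplus L_n^\infty$, with the pairing

$$\langle p,(a,y)\rangle=\langle a,p(0)\rangle+\int_0^T\langle y,\dot p\rangle\,dt .$$

The following assumptions of [9] are in force throughout.

(A) $l$ and $L(t,\cdot,\cdot)$ are proper, lower semicontinuous and convex.

(B) $L$ is Lebesgue $\times$ Borel measurable.

(C) $L(t,x,v)\ge\langle x,\bar s(t)\rangle+\langle v,\bar p(t)\rangle-\bar\alpha(t)$ for some $\bar s\in L_n^1$, $\bar p\in L_n^\infty$, $\bar\alpha\in L_1^1$.

(D) $L(t,\bar z(t),\bar v(t))$ is summable for some $\bar z\in L_n^\infty$, $\bar v\in L_n^1$.

The dual problem is to minimize

$$\Psi(p)=l^*(p(0),-p(T))+\int_0^T M(t,p,\dot p)\,dt,\qquad M(t,p,s)=L^*(t,s,p),$$

over $A_n^1$, and $\Delta=-\inf\Psi$. An arc is *feasible* if its cost is less than $+\infty$. By [9, Theorem 3], $\Psi$ is the conjugate of $\varphi$.

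Put $\varphi_0=\varphi$. For $b\in B_n^\infty$, define

$$\varphi_{\beta+1}(b)=\inf\Big\{\liminf_{j\to\infty}\varphi_\beta(b_j)\ \Big|\ b_j\to b\text{ weak*}\Big\},$$

and put $\varphi_\lambda=\inf_{\beta<\lambda}\varphi_\beta$ at limit ordinals. A weak\* continuous minorant of $\varphi$ is a minorant of every $\varphi_\beta$. Hence

$$\varphi_\beta(b)\ge\langle p,b\rangle-\Psi(p),\qquad \varphi_\beta(0)\ge\Delta. \tag{2.1}$$

Now let $X$ be a separable Banach space and $Y$ a subspace of $X^*$, not necessarily closed. Put $Y^{(0)}=Y$, and let $Y^{(k+1)}$ consist of the weak\* limits of sequences in $Y^{(k)}$. Let $Z_k$ be the annihilator of $Y^{(k)}$ in $X^{**}$, and write $\sigma(\xi)=\operatorname{dist}(\xi,X)$ for $\xi\in X^{**}$. The next lemma is a form of classical criteria of Banach [1] and Dixmier [2].

**Lemma 1.** (a) *A functional $f\in X^*$ belongs to $Y^{(k+1)}$ if and only if, for some constant $C$, one has $|\langle\xi,f\rangle|\le C\sigma(\xi)$ for all $\xi\in Z_k$.*

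(b) *If an element of $Z_{k+1}$ lies in the weak\* closure of a convex set $K\subset X$, then $\operatorname{dist}(K,Z_k)=0$.*

(c) *If $F\subset X^*$ is a finite-dimensional subspace, then $(Y+F)^{(k)}=Y^{(k)}+F$.*

*Proof.* For $p\in X$, the Hahn–Banach theorem gives

$$\rho(p):=\operatorname{dist}(p,Z_k)=\sup\{\langle p,f\rangle\mid f\in Y^{(k)},\ \|f\|\le1\}.$$

Bounded subsets of $X^*$ are weak\* metrizable. By the bipolar theorem, therefore, every $f$ dominated by a multiple of $\rho$ belongs to $Y^{(k+1)}$.

If the inequality in (a) holds, then $|\langle p,f\rangle|\le(C+\|f\|)\|p-\xi\|$ for all $\xi\in Z_k$, so $f$ is dominated in this way. Conversely, let $f_j\in Y^{(k)}$ converge to $f$, with $\|f_j\|\le R$. For $\xi\in Z_k$ and $p\in X$,

$$|\langle\xi,f\rangle|=\lim_j|\langle\xi-p,f-f_j\rangle|\le2R\|\xi-p\|.$$

This proves (a).

If (b) failed, separation would give an $f$ with $|f|\le\rho$ and $\inf_Kf>0$. Such an $f$ belongs to $Y^{(k+1)}$, yet it would not vanish on $Z_{k+1}$.

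For (c) it suffices to treat $k=1$. Neither side changes when $Y$ is replaced by its norm closure, and we may then suppose $Y\cap F=\{0\}$. A bounded sequence in $Y+F$ now splits into bounded sequences in $Y$ and $F$, and the latter has a convergent subsequence. ∎

Part (a) has the following consequence.

$$\textit{If }\xi_j\in Z_k\textit{ and }\sigma(\xi_j)\to0,\textit{ every weak* cluster point of }(\xi_j)\textit{ lies in }Z_{k+1}. \tag{2.2}$$

## 3. Generalized Arcs

By a *linear system in $N$ unknowns* we mean a subspace

$$\mathcal G\subset L_N^\infty\times L_N^1\times L_d^2\qquad(d\ge0)$$

that is closed under multiplication by bounded measurable scalar functions.

All subintervals $J$ below are compact and nondegenerate. Put $X(J)=A_N^1(J)\oplus L_d^2(J)$. Let $Y(J)\subset X(J)^*$ consist of the functionals

$$(p,h)\mapsto\int_J\big(\langle z,\dot p\rangle+\langle v,p\rangle+\langle w,h\rangle\big)\,dt,\qquad(z,v,w)\in\mathcal G. \tag{3.1}$$

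We use the Hilbert norm for $h$. For values of arcs, and for matrices, $|\cdot|$ is the sum of the absolute values of the entries.

A triple $(s,p,h)$ of measurable functions is *admissible* if $\langle z,s\rangle+\langle v,p\rangle+\langle w,h\rangle=0$ almost everywhere, for each $(z,v,w)\in\mathcal G$. Admissibility is preserved by linear combinations with measurable coefficients, and by patching together countably many pieces. A *solution* is a pair $(p,h)\in X(J)$ for which $(\dot p,p,h)$ is admissible. Equivalently, it is a pair annihilated by $Y(J)$.

For $J=[a,b]$, an element $\xi\in X(J)^{**}$ will be called a *generalized arc*. It consists of an initial value $p(a)$, a functional $\mu\in(L_N^\infty)^*$ in the role of $\dot p\,dt$, and a function $h\in L_d^2$. By the Yosida–Hewitt theorem [14],

$$\mu=s\,dt+\nu,\qquad\|\mu\|=\|s\|_1+\|\nu\|,$$

where $s$ is summable and $\nu$ is purely finitely additive. Thus $\sigma(\xi)=\|\nu\|$.

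The value of $\xi$ at $t$ is $p(t)=p(a)+\mu([a,t])$. The function $p(t)-\int_a^ts$ has variation at most $\|\nu\|$. Consequently $p$ has one-sided limits and an almost everywhere derivative $p'$, and

$$|p(t\pm)-p(t)|\le\|\nu\|,\qquad\int_J|p'-s|\,dt\le\|\nu\|. \tag{3.2}$$

Generalized arcs can be restricted to subintervals. Two of them on adjacent intervals can be joined if their values agree at the common point.

**Lemma 2.** (a) *One has $\xi\in Z_0(J)$ if and only if $(s,p,h)$ is admissible and $\nu(z)=0$ for all $(z,v,w)\in\mathcal G$.*

(b) *Let $J$ be the union of adjacent intervals $J_1,J_2$. Then $\xi\in Z_k(J)$ if and only if its restrictions lie in $Z_k(J_1)$ and $Z_k(J_2)$. If $Y^{(k)}(J_1)$ and $Y^{(k)}(J_2)$ are weak\* closed, so is $Y^{(k)}(J)$.*

(c) *Suppose $Y^{(k)}(J)$ is weak\* closed. Given $\xi\in Z_k(J)$, $f\in X(J)^*$ and $\varepsilon>0$, there is a solution $(\tilde p,\tilde h)$ with the same endpoint values and the same value of $f$ as $\xi$, such that*

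$$\|\dot{\tilde p}_i\|_1\le\|\mu_i\|+\varepsilon\quad(i=1,\dots,N),\qquad\|\tilde h\|_2\le\|h\|_2+\varepsilon .$$

*Proof.* For a measurable set $E\subset J$, the value of $\xi$ on the functional given by $1_E(z,v,w)$ is

$$\int_E\big(\langle z,s\rangle+\langle v,p\rangle+\langle w,h\rangle\big)\,dt+\nu(1_Ez).$$

As functions of $E$, the first term is countably additive and the second is purely finitely additive. Their sum vanishes identically only if both do. This proves (a).

Restriction embeds $X(J)$ in $X(J_1)\oplus X(J_2)$ with finite codimension. The adjoint map $\pi$ therefore has a finite-dimensional kernel and a weak\* continuous right inverse. It carries $Y(J_1)\oplus Y(J_2)$ onto $Y(J)$. By Lemma 1(c),

$$\pi^{-1}\big(Y^{(k)}(J)\big)=\big(Y^{(k)}(J_1)\oplus Y^{(k)}(J_2)\big)+\ker\pi,$$

and (b) follows.

In (c), $Z_k(J)$ is the bidual of the space of solutions. Helly's lemma says that an element of the open unit ball of a bidual can be matched, on finitely many functionals, by an element of the unit ball of the space. Apply it to the equivalent norm whose unit ball is given by the stated bounds together with $|\tilde p(a)|\le|p(a)|+\varepsilon$. ∎

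We shall make substitutions of the form

$$p=A(t)\tilde p,\qquad h=\tilde h+B(t)\tilde p, \tag{3.3}$$

where $A$ is absolutely continuous and invertible, and $B$ is square summable. These induce isomorphisms of the spaces $X(J)$. They replace $\mathcal G$ by the linear system of triples

$$(A^*z,\ \dot A^*z+A^*v+B^*w,\ w).$$

The spaces $Y^{(k)}(J)$ and $Z_k(J)$ correspond under these isomorphisms, and the values $p(t)$ of generalized arcs transform by (3.3).

## 4. The Order of a Linear System

A *side* is a symbol $t+$ with $t<T$, or $t-$ with $t>0$. An interval contains the side $t+$ if it contains $[t,t+\eta]$ for some $\eta>0$, and similarly for $t-$. For a side $\tau$, let $E_k(\tau)\subset R^N$ be the set of one-sided limits $p(\tau)$ of elements of $Z_k(J)$, as $J$ ranges over the intervals containing $\tau$. By Lemma 2(b) this is a subspace, and it decreases with $k$.

For $k\ge1$, call $J$ *$k$-regular* if $Y^{(k)}(J')$ is weak\* closed for every subinterval $J'$ of $J$. By convention, no interval is $0$-regular. A side is $k$-regular if some $k$-regular interval contains it. By Lemma 2(b) and compactness, an interval is $k$-regular as soon as all its sides are.

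The following proposition shows that each additional sequential closure that is needed uses up one dimension.

**Proposition 1.** *Let $1\le k\le N+1$. If a side $\tau$ is not $k$-regular, then*

$$\dim E_{k-1}(\tau)\le N-k. \tag{4.1}$$

*Proof.* Let $0\le k\le N$, and assume the assertion for $k$ if $k\ge1$. Put $m=N-k$. We must show that a side $\tau_0$ with $\dim E_k(\tau_0)\ge m$ is $(k+1)$-regular. We may suppose that $\tau_0$ is not $k$-regular and, by symmetry, that $\tau_0=t_0+$. In this proof, "regular" and "irregular" refer to $k$-regularity.

Write $p=(u,q)$ with $u\in R^m$ and $q\in R^k$, and correspondingly $s=(s^u,s^q)$. Choose $m$ elements of $Z_k(J)$, where $J=[t_0,t_1]$, whose limits at $t_0+$ are independent. Let their values form the columns of a matrix $P=(U,Q)$. After a constant substitution, $P(t_0+)=(I,0)$.

The norm of the restriction of any $\mu$ to $[t_0,t]$ is monotone in $t$ and so has a limit as $t\downarrow t_0$. We may therefore shrink $J$ until the $m$ functionals $\mu$ have total norm less than $1/8$ on $[t,t_1]$, for every $t>t_0$. Then

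$$|P(t)-(I,0)|\le1/8\qquad(t_0<t\le t_1).$$

For a subinterval $J'\subset J$, let $F(J')$ be the set of points at which $J'$ contains an irregular side. This set is closed. Put $F=F(J)$, so that $t_0\in F$.

If $k=0$, then $F(J')=J'$, there is no component $q$, and all assertions about $q$ are vacuous. If $m=0$, all assertions about $P$ and $u$ are vacuous.

**Step 1.** *After a substitution that leaves $u$ unchanged, one has, for $k\ge1$ and every $J'\subset J$,*

$$q(\tau)=0\quad\textit{whenever }\xi\in Z_{k-1}(J')\textit{ and }\tau\textit{ is an irregular side in }J'. \tag{4.2}$$

At an irregular side $\tau$ in $J$, the $m$ columns of $P(\tau)$ are independent and lie in $E_{k-1}(\tau)$. By (4.1) they span it. Thus $E_{k-1}(\tau)$ is the graph of

$$\Gamma(\tau)=Q(\tau)U(\tau)^{-1}.$$

We show that $\Gamma$ is absolutely continuous, although $P$ need not be.

Given $0<\varepsilon<1/4$, choose $t'\in(t_0,t_1)$ so that $P$ has variation less than $\varepsilon$ on $(t_0,t']$. On $[t',t_1]$, apply Goldstine's theorem and Lemma 1(b) to each column. This gives an absolutely continuous matrix $P_\varepsilon$ with $P_\varepsilon(t')=P(t')$ and variation less than $1/8$. It also gives a matrix $P'$ of values of elements of $Z_{k-1}([t',t_1])$, with

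$$|P'(t')-P_\varepsilon(t')|+\operatorname{Var}(P'-P_\varepsilon)<\varepsilon .$$

On $(t_0,t']$, set $P'=P$ and $P_\varepsilon=P(t')$.

Now $P'$ stays within $1/2$ of $(I,0)$, and $P'-P_\varepsilon$ has variation at most $2\varepsilon$ on $(t_0,t_1]$. At every irregular side $\tau$ in $J$, the columns of $P'(\tau)$ lie in $E_{k-1}(\tau)$, so $\Gamma(\tau)$ can also be computed from $P'(\tau)$.

The map $(U,Q)\mapsto QU^{-1}$ has a Lipschitz constant $C$ on the ball of radius $1/2$ about $(I,0)$. Hence, for irregular sides $\tau_1\le\tau_1'\le\tau_2\le\tau_2'\le\cdots$ in their natural order,

$$\sum_j|\Gamma(\tau_j')-\Gamma(\tau_j)|\le C\Big(2\varepsilon+\sum_j\int_{\tau_j}^{\tau_j'}|\dot P_\varepsilon|\,dt\Big).$$

Since $\varepsilon$ is arbitrary, $\Gamma(t-)=\Gamma(t+)$ when both sides are irregular. So $\Gamma$ is a function on $F$, and the same inequality shows that it is absolutely continuous on $F$. Extend it affinely across the gaps of $F$, and as a constant beyond $\max F$. The extension is absolutely continuous on $J$. Replacing $q$ by $q-\Gamma u$ gives (4.2).

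**Step 2.** *Elements of $Z_k(J')$ can be smoothed off $F(J')$.*

We first claim that every $\xi\in Z_k(J')$ satisfies

$$q=0\ \text{ on }F(J'),\qquad s^q=0\ \text{ a.e. on }F(J'). \tag{4.3}$$

For an element of $Z_{k-1}(J')$, relations (3.2) and (4.2) give $|q(t)|\le\|\nu\|$ on $F(J')$. Also $q$ vanishes at all but countably many points of $F(J')$, so $q'=0$ almost everywhere there. Hence $\int_{F(J')}|s^q|\,dt\le\|\nu\|$, again by (3.2).

It follows that the functionals

$$q(t)\quad(t\in F(J')),\qquad\int_{F(J')}\langle y,\dot q\rangle\,dt\quad(y\in L_k^\infty)$$

are bounded by multiples of $\sigma$ on $Z_{k-1}(J')$. By Lemma 1(a) they vanish on $Z_k(J')$. This proves (4.3).

Next consider a component of $J'\setminus F(J')$, with endpoints $a<b$. Divide it into nonoverlapping regular intervals, locally finite in $(a,b)$. Let one of them begin at $a$ if $a+$ is regular, and otherwise let them accumulate at $a$. Do likewise at $b$. Denote by $K_i$ the intervals obtained from all the components.

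Given $\xi\in Z_k(J')$, replace it on each $K_i$ by a solution furnished by Lemma 2(c), with summable tolerances $\varepsilon_i$. Leave $(s,p,h)$ unchanged elsewhere. The result is an admissible triple $(\tilde s,\tilde p,\tilde h)$ with $\tilde s\in L^1$ and $\tilde h\in L^2$. Inside each component, $\tilde p$ is locally absolutely continuous with derivative $\tilde s$.

At an endpoint of a component that belongs to $F(J')$, the function $\tilde q$ tends to zero. If the side is regular, this follows from (4.3). If it is irregular, it follows from (4.2), because the variation of $\tilde q$ on $K_i$ tends to zero as $i\to\infty$. Together with (4.3), this shows that

$$\tilde q\text{ is absolutely continuous on }J',\text{ vanishes on }F(J'),\text{ and has derivative }\tilde s^q. \tag{4.4}$$

**Step 3.** *After a further substitution that preserves (4.2), the admissibility of $(s,(u,q),h)$ on $J$ does not depend on $u$.*

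Apply Step 2 on $J$ to the columns of $P$. This yields matrices $\tilde S=(\tilde S^u,\tilde S^q)$, $\tilde P=(\tilde U,\tilde Q)$ and $\tilde H$. No $K_i$ contains $t_0$, so for small tolerances $|\tilde U-I|\le1/2$ on $(t_0,t_1]$. Let $V$ be the absolutely continuous invertible matrix determined by

$$\dot V=\tilde S^u\tilde U^{-1}V,\qquad V(t_0)=I,$$

and put $R=\tilde U^{-1}V$. Then $R$ is bounded.

Inside a component of $J\setminus F$, the matrices $V$ and $\tilde U$ satisfy the same linear differential equation, so $R$ is constant there. It follows from (4.4) that $\tilde QR$ is absolutely continuous, vanishes on $F$, and has derivative $\tilde S^qR$. Also $\tilde UR=V$ has derivative $\tilde S^uR$. Therefore the columns of $\big((V,\tilde QR),\tilde HR\big)$ are solutions on $J$.

Make the substitution

$$u=V\hat u,\qquad q=\hat q+\tilde QR\hat u,\qquad h=\hat h+\tilde HR\hat u,$$

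and drop the hats. Since $\tilde QR$ is continuous and vanishes on $F$, property (4.2) persists, and with it Step 2. In the new variables, $(0,(u,0),0)$ is admissible for constant $u$, and hence for every measurable $u$. This is the assertion of Step 3.

**Step 4.** *The interval $J$ is $(k+1)$-regular.*

Let $J'=[a,b]\subset J$, and let

$$f(p,h)=\langle c,p(a)\rangle+\int_{J'}\big(\langle y,\dot p\rangle+\langle w,h\rangle\big)\,dt$$

annihilate all solutions on $J'$. Given $\xi\in Z_k(J')$, carry out Step 2 so as to preserve, on each $K_i$, the value of the part of this integral taken over $K_i$. Put

$$\hat p(t)=p(a)+\int_a^t\tilde s\,dt.$$

By (4.4), the $q$-component of $\hat p$ is $\tilde q$. By Step 3, therefore, $(\hat p,\tilde h)$ is a solution. Thus

$$\langle\xi,f\rangle=\langle\xi,f\rangle-f(\hat p,\tilde h)=\nu(y)-\sum_i\nu(1_{K_i}y).$$

The right side is at most $2\|y\|_\infty\,\sigma(\xi)$ in absolute value. Lemma 1(a) gives $f\in Y^{(k+1)}(J')$. So $Y^{(k+1)}(J')$ is the whole annihilator of the solutions, and is weak\* closed. ∎

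**Theorem 1.** *For every linear system in $N\ge1$ unknowns, $Y^{(N+1)}([0,T])$ is weak\* closed. If some element of $Z_{N-1}([0,T])$ has $p(\tau)\ne0$ at every side $\tau$, then $Y^{(N)}([0,T])$ is already weak\* closed.*

*Proof.* Inequality (4.1) is impossible for $k=N+1$. Under the additional hypothesis it is also impossible for $k=N$. ∎

**Corollary.** *Let $\mathcal Dp=A(t)\dot p+B(t)p$, where $A$ and $B$ are $r\times N$ matrices with bounded measurable and summable entries, respectively. If $\mathcal D:A_N^1\to L_r^1$ is injective, then its inverse, defined on its range, is of Borel class at most $N+1$.*

*Proof.* The range of $\mathcal D^*$ is the space $Y$ for the system $\{(A^*\psi,B^*\psi)\mid\psi\in L_r^\infty\}$, with $d=0$. It is weak\* dense, so $Y^{(N+1)}$ is the whole dual. For an injective bounded operator on a separable Banach space, Saint-Raymond [12] proved that the inverse is of Borel class $k$ when the $k$th sequential closure of the range of the adjoint is the whole dual; see [6, Theorem 3.1]. ∎

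By contrast, integral operators with analytic kernels can have inverses of arbitrarily high Borel class [6, Section 3].

## 5. Duality of Infima in the Quadratic Case

Call a function *quadratic* if it equals a convex polynomial of degree at most two on a nonempty affine set, and equals $+\infty$ elsewhere.

**Theorem 2.** *Assume (A)–(D), and suppose that $l$ and all the functions $L(t,\cdot,\cdot)$ are quadratic. If either the original problem or its dual has a feasible arc, then $\varphi_{n+1}(0)=\Delta$.*

*Proof.* For $c=(c_0,c_T)\in R^{2n}$ and $\zeta=(z,v)\in L_n^\infty\times L_n^1$, define $\Lambda(c,\zeta)\in B_n^\infty$ by

$$\langle p,\Lambda(c,\zeta)\rangle=\langle c_0,p(0)\rangle-\langle c_T,p(T)\rangle+\int_0^T\big(\langle z,\dot p\rangle+\langle v,p\rangle\big)\,dt .$$

Let $x$ be the arc with $\dot x=v$ and $x(T)=c_T$. Integration by parts gives $\Lambda(c,\zeta)=(c_0-x(0),\,z-x)$. Therefore

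$$\varphi(b)=\inf\Big\{l(c)+\int_0^TL(t,\zeta)\,dt\ \Big|\ \Lambda(c,\zeta)=b\Big\}. \tag{5.1}$$

Take $\bar\pi=(\bar s,\bar p)$ from (C) and $\bar\zeta=(\bar z,\bar v)$ from (D). A quadratic function that is bounded below is a constant plus a sum of squares on its domain. Hence, for almost every $t$,

$$L(t,\bar\zeta(t)+\zeta)=\gamma(t)+\langle\bar\pi(t),\zeta\rangle+\tfrac12\|C(t)\zeta+e(t)\|^2$$

for $\zeta$ in a subspace $D(t)$, and the value is $+\infty$ elsewhere. Here the norm is Euclidean, $C(t)$ is the square root of the Hessian on $D(t)$, and $e(t)$ lies in its range.

These data are measurable. Indeed, $D(t)$ has a measurable orthonormal basis by (B), and the coefficients in that basis are finite linear combinations of values of $L$ along measurable functions. Assumptions (C) and (D) bound $\gamma$ below and above by summable functions, and then $e\in L^2$. Likewise,

$$l(\bar c+c)=\gamma_0+\langle\pi_0,c\rangle+\tfrac12\|C_0c+e_0\|^2$$

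on a subspace $D_0$.

Put $\mathcal H=L_{2n}^2\oplus R^{2n}$. Let $W\subset R\oplus B_n^\infty\oplus\mathcal H$ be the subspace of triples

$$(\rho,b,w)=\Big(\langle\pi_0,c\rangle+\int_0^T\langle\bar\pi,\zeta\rangle\,dt,\ \ \Lambda(c,\zeta),\ \ (C\zeta,C_0c)\Big),$$

where $c\in D_0$, $\zeta\in L_n^\infty\times L_n^1$, $\zeta(t)\in D(t)$ almost everywhere, and $C\zeta\in L^2$. With $\bar b=\Lambda(\bar c,\bar\zeta)$, $\bar w=(e,e_0)$ and a constant $\bar\gamma$, formula (5.1) becomes

$$\varphi(\bar b+b)=\inf\{\bar\gamma+\rho+\tfrac12\|w+\bar w\|^2\mid(\rho,b,w)\in W\}.$$

By induction on $k$,

$$\varphi_k(\bar b+b)\le\bar\gamma+\rho+\tfrac12\|w+\bar w\|^2\qquad\text{for }(\rho,b,w)\in W^{(k)}. \tag{5.2}$$

For the inductive step, replace a weak\* convergent sequence in $W^{(k)}$ by convex combinations of its tails whose $\mathcal H$-components converge in norm.

*We claim that $W^{(n+1)}$ is weak\* closed.* By Lemma 1(c), it suffices to prove this for the subspace $W_0$ obtained by taking $c=0$.

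Introduce an extra scalar unknown $\lambda$, and consider the linear system in $n+1$ unknowns $(\lambda,p)$ formed by the triples

$$\big((z_0,z),\ (\langle\bar\pi,\zeta\rangle,v),\ C\zeta\big).$$

Here $z_0\in L_1^\infty$ is arbitrary and $\zeta$ is as above. Identifying $\lambda$ with $(\dot\lambda,\lambda(0))$, we have $Y=L_1^\infty\oplus W_0$ on $[0,T]$. So it suffices to show that $Y^{(n+1)}$ is weak\* closed. Note that $\lambda$ is constant along every element of $Z_0$.

If some element of $Z_n$ has $\lambda\ne0$, the second assertion of Theorem 1 applies with $N=n+1$. Otherwise the functional $\lambda(0)$ vanishes on $Z_n$, and so it belongs to $Y^{(n+1)}$ by Lemma 1(a). In that case Lemma 1(c) gives

$$Y^{(n+1)}=\big(Y+R\,\lambda(0)\big)^{(n+1)}=(A_1^1)^*\oplus\hat Y^{(n+1)},$$

where $\hat Y$ comes from the system of triples $(z,v,C\zeta)$ in $n$ unknowns. The first assertion of Theorem 1 now applies. The claim follows.

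Define

$$\psi(b)=\inf\{\bar\gamma+\rho+\tfrac12\|w+\bar w\|^2\mid(\rho,b,w)\in W^{(n+1)}\}.$$

By (5.2) and (2.1), it remains only to show that $\psi(-\bar b)\le\Delta$.

Suppose first that $(1,0,0)\notin W^{(n+1)}$. Since this subspace is weak\* closed, there are $p\in A_n^1$ and $h\in\mathcal H$ such that $\rho=\langle p,b\rangle+\langle h,w\rangle$ on it. Each sublevel set of $\psi-\langle p,\cdot\rangle$ is then the projection of a weak\* closed set of pairs $(b,w)$, with $w$ confined to a weakly compact ball. Thus $\psi$ is weak\* lower semicontinuous. Since $\psi\le\varphi(\bar b+\cdot)$, formula (1.3) yields $\psi(-\bar b)\le\Delta$.

Suppose instead that $(1,0,0)\in W^{(n+1)}$. Then $\varphi_{n+1}(\bar b)=-\infty$ by (5.2), so by (2.1) the dual problem has no feasible arc. By hypothesis the original problem has one. Hence $W$ contains a triple $(\rho,-\bar b,w)$, and $\psi(-\bar b)=-\infty$. ∎

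## 6. Examples of Maximal Order

From now on $T=1$.

**Theorem 3.** (a) *For every $n\ge2$ there is a problem satisfying (A)–(D), with fixed endpoints and with each $L(t,\cdot,\cdot)$ a finite positive definite quadratic form, for which*

$$0\le\Delta\le\tfrac18,\qquad\tfrac12\le\varphi_n(0)\le\varphi(0)<+\infty .$$

(b) *For $n=1$ there is a problem satisfying the hypotheses of Theorem 2 for which $\Delta=0$ and $\varphi_1(0)=+\infty$.*

The two parts are proved in Examples 1 and 2. In both, $J_m=[4^{-m},2\cdot4^{-m}]$ for $m\ge1$.

**Example 1.** Let $n\ge2$. Choose a $C^1$ function $\chi:(0,1]\to(0,1]$ that equals $1/m$ on $J_m$, and equals $1$ at $t=1$ and somewhere between each $J_{m+1}$ and $J_m$.

Put $\mathcal I_n=\{J_m\mid m\ge1\}$. Given $\mathcal I_{i+1}$ with $i\ge1$, choose inside each of its members $I$ disjoint closed intervals

$$\dots,\ I_{-2}^+,\ I_{-1}^+,\ I_1^+,\ I_2^+,\ \dots,$$

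in this order, which converge to the two endpoints of $I$. Choose a closed interval $I_j$ in the interior of each $I_j^+$. The intervals $I_j$ make up $\mathcal I_i$. Let $\Omega_i$ be their union.

For $1\le i<n$, let $g_i\ge0$ vanish off $\Omega_i$ and have integral $|j|$ over each $I_j\in\mathcal I_i$. We take $g_1$ constant on each member of $\mathcal I_1$. For $i\ge2$ and $I\in\mathcal I_i$, we take $g_i$ constant on one interval strictly between $I_{-1}^+$ and $I_1^+$, and zero on the rest of $I$. Terms involving $g_0$ are understood to be zero.

Put $\kappa_n=1/\chi$. For $i=n-1,\dots,1$, define $\kappa_i$ on each $I\in\mathcal I_i$ to be the constant $\int_I\kappa_{i+1}g_i\,dt$. The weights are

$$\omega_i=1,\quad\theta_i=4n\kappa_i^2\qquad\text{on }\Omega_i\text{ if }i<n,\text{ and on }(0,1]\text{ if }i=n;$$

$$\theta_i=1/\omega_i=\operatorname{dist}(t,\Omega_i)\qquad\text{off }\Omega_i\text{ if }i<n.$$

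At the countably many times where these formulas fail to give positive numbers, use the value $1$; also put $\dot\chi/\chi=0$ at $t=0$. Set

$$u_i=v_i+g_ix_{i+1}\quad(i<n),\qquad u_n=v_n+(\dot\chi/\chi)x_n,$$

$$L(t,x,v)=\frac12\sum_{i=1}^n\Big(\frac{x_i^2}{\theta_i}+\frac{u_i^2}{\omega_i}\Big).$$

Let $l$ be the indicator of $x(0)=0$, $x(1)=e_n$, where $e_i$ is the $i$th unit vector. Assumptions (A)–(D) clearly hold. The arc $x(t)=(2t-1)_+e_n$ is feasible, so $\varphi(0)<+\infty$.

Put

$$d_i=s_i-g_{i-1}p_{i-1}\quad(i<n),\qquad d_n=s_n-(\dot\chi/\chi)p_n-g_{n-1}p_{n-1}.$$

Then $\langle x,s\rangle+\langle v,p\rangle=\sum_i(x_id_i+u_ip_i)$. Hence $M$ is half the squared Euclidean length of

$$h=\big(\sqrt{\theta_i}\,d_i,\ \sqrt{\omega_i}\,p_i\big)_{i=1}^n. \tag{6.1}$$

Therefore $\Delta$ is the supremum of $p_n(1)-\frac12\|h\|_2^2$ over $p\in A_n^1$, with $s=\dot p$. In particular $\Delta\ge0$.

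*The upper bound for $\Delta$.* Suppose $h\in L^2$. For $i<n$, the weight $\omega_i$ is not summable just outside either endpoint of any $I\in\mathcal I_i$. So $p_i$ vanishes at these endpoints, and

$$\max_I|p_i|\le\int_I\big(|d_i|+g_{i-1}|p_{i-1}|\big)\,dt .$$

Multiply by the value of $\kappa_i$ on $I$ and sum over $I$. With $A_i=\int\kappa_{i+1}g_i|p_i|\,dt$ and $A_0=0$, this gives

$$A_i\le\int_{\Omega_i}\kappa_i|d_i|\,dt+A_{i-1}.$$

Since $(p_n/\chi)^{\displaystyle\cdot}=\kappa_n(d_n+g_{n-1}p_{n-1})$, the Cauchy–Schwarz inequality yields

$$\int_0^1\big|(p_n/\chi)^{\displaystyle\cdot}\big|\,dt\le\int_0^1\kappa_n|d_n|\,dt+\sum_{i<n}\int_{\Omega_i}\kappa_i|d_i|\,dt\le\tfrac12\|h\|_2 .$$

Thus $p_n/\chi$ has a finite limit at $0$. This limit is zero, because $p_n$ has a limit at $0$ while $\chi$ does not. Hence $p_n(1)\le\frac12\|h\|_2$, and $\Delta\le\frac18$.

*The lower bound for $\varphi_n(0)$.* Let $\mathcal G$ consist of the triples $(z,v,w)\in L_n^\infty\times L_n^1\times L_{2n}^2$ with

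$$w=-\big(z_i/\sqrt{\theta_i},\ u_i/\sqrt{\omega_i}\big)_{i=1}^n,$$

where $u$ is computed from $(z,v)$. Every triple $(s,p,h)$ satisfying (6.1) is admissible.

**Lemma 3.** *Let $i<n$ and $I\in\mathcal I_i$, and put $\gamma=\int_Ig_i\,dt$. There is a $\xi_I\in Z_{i-1}(I^+)$, leading from $0$ to $e_{i+1}$, such that*

$$\sum_{r\le i}\|\mu_r\|\le2/\gamma,\qquad\mu_{i+1}=\gamma^{-1}g_i\,dt,\qquad\mu_r=0\ \ (r>i+1),\qquad\|h\|_2^2\le2|I^+| .$$

*Proof.* Note that $\gamma\ge1$. On $I^+$ the function $\chi$ is constant, $\omega_{i+1}=1$, and $g_{i+1}=0$ if $i+1<n$.

Let $i=1$ and $I=[a,b]$. Consider the probability densities $(|t-a|\log j)^{-1}$ on $(a-1/j,\ a-1/j^2)$, and let $\nu_a$ be a weak\* cluster point of them in $(L^\infty)^*$. It is purely finitely additive and is carried by every left neighborhood of $a$. For $(z,v,w)\in\mathcal G$, the function $z_1^2/|t-a|$ is summable just to the left of $a$. By the Cauchy–Schwarz inequality, the mean of $z_1$ against the $j$th density is $O((\log j)^{-1/2})$. Hence $\nu_a(z_1)=0$. Define $\nu_b$ similarly, to the right of $b$.

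Take initial value $0$, and put $\mu_1=(\nu_a-\nu_b)/\gamma$ and $\mu_2=\gamma^{-1}g_1\,dt$, with the other components zero. Then $p_1=1_I/\gamma$ and all the $d_r$ vanish. With $h$ given by (6.1), Lemma 2(a) shows that this generalized arc lies in $Z_0(I^+)$. The stated bounds hold.

Now let $i>1$. For each $j\ge1$, join the following five pieces on $I^+$:

1. the zero solution, up to $I_{-j}^+$;
2. $\gamma^{-1}\xi_{I_{-j}}$, on $I_{-j}^+$;
3. the solution $\gamma^{-1}\big(e_i+(\int_{\min I}^tg_i)\,e_{i+1}\big)$, up to $I_j^+$;
4. the constant solution $\gamma^{-1}e_i+e_{i+1}$ minus $\gamma^{-1}\xi_{I_j}$, on $I_j^+$;
5. the constant solution $e_{i+1}$, from there on.

For the solutions named here, all the $d_r$ vanish and $h$ is given by (6.1). By Lemma 2(b), the joined arc belongs to $Z_{i-2}(I^+)$, and it has the required $\mu_r$ for $r>i$. It satisfies

$$\sigma\le\frac4{j\gamma},\qquad\sum_{r\le i}\|\mu_r\|\le\frac2\gamma+\frac4{j\gamma},\qquad\|h\|_2^2\le2|I^+|+o(1).$$

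By (2.2), any weak\* cluster point as $j\to\infty$ can serve as $\xi_I$. ∎

Fix $m$, and take $I=(J_m)_j\in\mathcal I_{n-1}$ with $j\ge1$. Join the zero solution up to $I^+$, then $m^{-1}\xi_I$, and then the solution $\chi(t)e_n$. This gives an element of $Z_{n-2}([0,1])$ with $\sigma\le2/(jm)$. These elements are bounded as $j\to\infty$, and a cluster point $\eta_m$ belongs to $Z_{n-1}([0,1])$. It satisfies

$$p_n(1)=1,\qquad\|h\|_2\le1,\qquad\sigma(\eta_m)\le1/m. \tag{6.2}$$

The last bound holds because its $\mu$ has norm at most $1/m$ on $J_m$ and is absolutely continuous off $J_m$.

Let $b_0\in B_n^\infty$ be the functional $p\mapsto p_n(1)$. By (5.1),

$$\varphi(b)=\inf\{\tfrac12\|w\|_2^2\mid(b+b_0,w)\in Y\}.$$

Balls in $L^2$ are weakly compact and the norm is weakly lower semicontinuous. By induction, therefore,

$$\varphi_k(b)\ge\inf\{\tfrac12\|w\|_2^2\mid(b+b_0,w)\in Y^{(k)}\}.$$

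If $(b_0,w)\in Y^{(n)}$, Lemma 1(a) and (6.2) give $1-\|w\|_2\le C/m$ for every $m$. Thus $\|w\|_2\ge1$, and $\varphi_n(0)\ge\frac12$. This proves Theorem 3(a).

**Example 2.** Let $n=1$. On $J_m$, let $\chi$ equal $1/m$ at the endpoints and $1$ at the midpoint, and be affine on each half. Put $y_0=\operatorname{sign}\dot\chi$ on the intervals $J_m$, and $y_0=0$ elsewhere.

Let $L(t,\cdot,\cdot)$ be the indicator of the line

$$\chi v+\dot\chi\,(x+y_0)=0$$

for $t\in J_m$, and of the line $x=0$ for all other $t$. Let $l$ be the indicator of $(0,0)$. Assumptions (A)–(D) hold, with $\bar z=-y_0$ and $\bar v=0$.

A feasible dual arc vanishes off the $J_m$ and is a multiple of $\chi$ on each $J_m$. By continuity it is zero. The zero arc has cost $0$, so $\Delta=0$.

Suppose $\varphi(a,y)<+\infty$. A corresponding arc satisfies $(\chi x)^{\displaystyle\cdot}=-\dot\chi\,(y+y_0)$ on $J_m$, and $x=-y$ almost everywhere between these intervals. Hence

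$$\Big|\int_{J_m}\dot\chi\,(y+y_0)\,dt\Big|\le\frac{2\|y\|_\infty}m .$$

If $\varphi_1(0)$ were less than $+\infty$, this would hold along a weak\* null sequence bounded by some $R$. In the limit, $2(1-1/m)\le2R/m$ for all $m$, which is false. This proves Theorem 3(b).

## 7. Examples of Transfinite Order

We finally show that the quadratic hypothesis in Theorem 2 cannot be dropped, whatever countable bound is put in place of $n+1$.

**Theorem 4.** *Let $\alpha$ be a countable ordinal.*

(a) *There is a problem satisfying (A)–(D), with $n=1$ and $L(t,\cdot,\cdot)$ a maximum of three affine functions, for which*

$$\varphi(0)=\varphi_\alpha(0)=0,\qquad\varphi_{\alpha+1}(0)=\Delta=-1 .$$

(b) *There is a problem satisfying (A)–(D), with $n=3$ and $L$ independent of $t$, for which $\varphi(0)=\varphi_\alpha(0)=0$ and $\Delta=-1$. Here $L$ is a globally Lipschitz convex function plus the indicator of $x_3\le0$.*

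*In both cases the original problem and its dual have optimal arcs.*

**Example 3.** Choose points $t_\beta\in(0,1]$ for $\beta\le\alpha+1$, strictly increasing and continuous at limit ordinals, with $t_{\alpha+1}=1$. Let $\delta(t)$ be the distance from $t$ to the closed set $F=\{0\}\cup\{t_\beta\}$.

Put $g=1/\delta$ on the right half of each gap of $F$, and $g=0$ elsewhere. Put $\kappa=1/(1-t_\alpha)$ on $(t_\alpha,1)$, and $\kappa=0$ elsewhere. Define

$$L(t,x,v)=\max\{v+g(t)x,\ v,\ -\kappa(t)\}=\max\{v+g(t)x_+,\ -\kappa(t)\},$$

and let $l$ be the indicator of $x(1)=0$. Since $\varphi$ does not depend on $a$, we write $\varphi(y)$.

The dual problem is to minimize $\int_0^1\kappa(1-p)\,dt$ subject to $p(0)=0$ and

$$0\le p\le1,\qquad0\le\dot p\le gp. \tag{7.1}$$

Since $F$ is well ordered, $g$ is bounded on a right neighborhood of every $t<1$. Gronwall's inequality, applied at the last time up to which $p$ vanishes, shows that $p=0$. Thus $\Delta=-1$.

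*The lower bound.* Let $\ell_\beta(y)$ be the essential lower limit of $y(t)$ as $t\uparrow t_\beta$. We claim that, for $\beta\le\alpha$ and every absolutely continuous $p$ on $[t_\beta,1]$ satisfying (7.1),

$$\varphi_\beta(y)\ge p(t_\beta)\,\ell_\beta(y)+\int_{t_\beta}^1\big(y\dot p-\kappa(1-p)\big)\,dt. \tag{7.2}$$

For $\beta=0$, take an arc $x$ of finite cost in (1.2). Then $g\,(x+y)_+$ is summable, while $g$ is not summable just to the left of $t_0$. Hence $x(t_0)+\ell_0(y)\le0$. Now use $L\ge0$ on $(0,t_0)$ and

$$L(t,x+y,\dot x)\ge(x+y)\dot p+\dot xp-\kappa(1-p)$$

on $(t_0,1)$. Integration gives (7.2).

At a limit ordinal $\lambda\le\alpha$, extend $p$ backward to $t_\beta$ as a constant. Let $\beta\uparrow\lambda$ in (7.2), and use $\liminf_\beta\ell_\beta(y)\ge\ell_\lambda(y)$.

To pass from $\beta$ to $\beta+1\le\alpha$, extend $p$ backward as a constant to $t_{\beta+1}-1/j$, and from there to $t_\beta$ by $\dot p=gp$. Call the extension $p_j$. Then $p_j(t_\beta)\to0$. On $(t_\beta,t_{\beta+1})$, the nonnegative densities $\dot p_j$ have mass tending to $p(t_{\beta+1})$ and concentrate at the right endpoint. If $y_i\to y$ weak\* and $\|y_i\|_\infty\le R$, then (7.2) gives

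$$\liminf_i\varphi_\beta(y_i)\ge-Rp_j(t_\beta)+\int_{t_\beta}^1\big(y\dot p_j-\kappa(1-p_j)\big)\,dt .$$

Letting $j\to\infty$ proves the claim.

Taking $p=1$ and $y=0$ in (7.2), we get $\varphi_\alpha(0)\ge0$. The arc $x=0$ has cost $0$. So it is optimal, and $\varphi(0)=\varphi_\alpha(0)=0$.

*The upper bound.* Let $\beta\le\alpha+1$ and $0\le s<t_\beta$. Suppose that $y=0$ on $[0,s]$, and that $x$ is absolutely continuous on $[s,1]$ with $x(s)\ge0$ and $x(1)=0$. We claim that

$$\varphi_\beta(y)\le-\int_0^s\kappa\,dt+\int_s^1L(t,x+y,\dot x)\,dt. \tag{7.3}$$

For $\beta=0$, continue $x$ backward by $\dot x=-\kappa-gx$. This keeps $x\ge0$ and makes $L=-\kappa$. The limit case is immediate.

In passing from $\beta$ to $\beta+1$, we may suppose $s\ge t_\beta$. Continue $x$ backward to $t_\beta$ by the same equation, and then as a constant to $t_\beta-1/j$. Put

$$y_j=y-x(t_\beta)\,1_{(t_\beta-1/j,\ t_\beta)}.$$

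On this last interval, $L(t,x+y_j,\dot x)=0=-\kappa$. By the inductive hypothesis, $\varphi_\beta(y_j)$ is at most the right side of (7.3). Since $y_j\to y$ weak\*, the claim follows.

With $\beta=\alpha+1$, $x=y=0$ and $s\uparrow1$, inequality (7.3) gives $\varphi_{\alpha+1}(0)\le-1$. Together with (2.1), this proves Theorem 4(a).

**Example 4.** Keep $\delta$, $g$ and $\kappa$, and denote the Lagrangian and the value function of Example 3 by $\hat L$ and $\hat\varphi$. For $x,v\in R^3$ with $x_3\le0$, put

$$L(x,v)=\sup_{0\le\tau\le1}\Big\{v_1\sin\tau+x_1\cos\tau+\max\{\delta(\tau)v_2+|x_2|+v_3,\ -\kappa(\tau)\}\Big\},$$

and put $L=+\infty$ if $x_3>0$. Let $l$ equal $-x_1(1)\sin1$ if $x_2(1)=x_3(1)=0$, and $+\infty$ otherwise. The arc $x=0$ has cost $0$.

Take an arc of finite cost in (1.2), and write $z=x+y$. Define

$$\Theta y=\delta y_2+y_3+\int_t^1\dot\delta y_2,\qquad\hat x=\delta x_2+x_3-\int_t^1\dot\delta y_2 .$$

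Then $\hat x(1)=0$ and $\hat x+\Theta y=\delta z_2+z_3\le\delta z_2$. Considering the two halves of each gap separately, we find

$$\dot{\hat x}+g\,(\hat x+\Theta y)_+\le\delta\dot x_2+|z_2|+\dot x_3 .$$

The choice $\tau=t$ in the supremum therefore gives

$$L(z,\dot x)\ge(x_1\sin t)^{\displaystyle\cdot}+y_1\cos t+\hat L(t,\hat x+\Theta y,\dot{\hat x}).$$

Hence $\varphi(a,y)\ge\int_0^1y_1\cos t\,dt+\hat\varphi(\Theta y)$. Since $\Theta$ is weak\* continuous, the same inequality holds between $\varphi_\beta$ and $\hat\varphi_\beta$ for every $\beta$. Thus $\varphi(0)=\varphi_\alpha(0)=0$.

A feasible dual arc has $p(0)=0$ and $p_1(1)=\sin1$. Moreover, $(p_1,\dot p_1)$ lies almost everywhere in the convex hull of the points $(\sin\tau,\cos\tau)$, $0\le\tau\le1$. So $\arcsin p_1$ goes from $0$ to $1$ with derivative at most $1$, which forces $p_1=\sin t$.

For $t\notin F$, take $(v_1,x_1)=\lambda(\sin t,\cos t)$ in the supremum defining $M$, and let $\lambda\to\infty$. Then

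$$L-\lambda\to\max\{\delta(t)v_2+|x_2|+v_3,\ -\kappa(t)\}\qquad(x_3\le0).$$

So $M(p,\dot p)$ is at least the conjugate of this limit in the remaining variables. It follows that, almost everywhere,

$$0\le p_3\le1,\qquad p_2=\delta p_3,\qquad|\dot p_2|\le p_3,\qquad\dot p_3\ge0,\qquad M\ge\kappa(1-p_3).$$

These relations imply $0\le\dot p_3\le2gp_3$. As in Example 3, $p_3=0$, and the dual cost is at least $1$. The arc $(\sin t,0,0)$ has cost at most $1$, because

$$L(x,v)\ge v_1\sin t+x_1\cos t-\kappa(t).$$

It is therefore optimal, and $\Delta=-1$. This completes the proof of Theorem 4.

We have not determined whether the dimension $3$ in Theorem 4(b) can be lowered.
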